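# Randomized Subquadratic Time Matching Algorithm for Restricted Ordered Graph Patterns with Few Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered graph pattern is a connected graph with structural variables and a cyclic order at every vertex. It is restricted if no vertex is a port of two variables. We present a Las Vegas algorithm that decides whether a restricted pattern with $k$ ports matches an ordered graph of size $m$, of any genus, in expected time $k^{1/3}m^{5/3+o(1)}$. This is truly subquadratic whenever $k\le m^{1-\varepsilon}$. If the variable labels are distinct, the time is $k^{1/2}m^{3/2+o(1)}$. It drops to $km^{1+o(1)}$ if, in addition, the effective resistance from every point of the pattern to its ports is $m^{o(1)}$. Under the randomized Strong Exponential Time Hypothesis, the last bound has the optimal exponent, and no truly subquadratic algorithm exists without a restriction on $k$.

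## 1 Introduction

Structured documents, maps and surface meshes all come with an order on the edges around each vertex. Jiang and Bunke [10] studied such data as ordered graphs. Hino et al. [7] added structural variables and gave a polynomial time algorithm for the membership problem of restricted ordered graph patterns. Membership tests are a basic step in learning patterns from examples [8].

The image of one edge-end determines a whole match. Trying all $m$ images therefore solves the problem in $O(m^2)$ time. Damiand et al. [3] use the same principle to search for submaps. Even for patterns without variables, where the problem is isomorphism, the general bound of Brodnik et al. [2] is $O(m^2/\log m)$. Kawarabayashi et al. [11] obtained linear time for isomorphism in fixed genus, and conjectured that time $O(m^{2-\varepsilon})$ is impossible in unrestricted genus. We know of no truly subquadratic membership algorithm in unrestricted genus, even for one variable of rank two.

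In this paper, we show that the number $k$ of ports decides whether quadratic time is needed. For a restricted pattern of size $n$, our algorithm has the following expected running times (Theorem 1).

| Variable labels | Expected time |
|---|---|
| arbitrary | $k^{1/3}m^{5/3+o(1)}$ |
| distinct | $m^{1+o(1)}\min\{\sqrt{kn},\ k\rho\}$ |

Here $\rho$ is the largest effective resistance to the ports, defined in Section 2. Under the randomized Strong Exponential Time Hypothesis (SETH), time $(km)^{1-\varepsilon}$ is impossible, even for one variable and $\rho=O(1)$ (Theorem 2). For general patterns a gap remains between these bounds.

The algorithm tests each candidate match without visiting most of the pattern. It follows a small number of long walks from port to port. Every such walk is a factor of one of a few grammar-compressed random words, so it can be followed in the input graph in logarithmic time. We prove that a single wrong edge is detected with high probability.

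Several ingredients come from earlier work. Straight-line programs are a standard tool for permutation groups [1]. Alternating powering with sparsification appears in Rozenman and Vadhan [13] and in Peng and Spielman [12]. Durfee et al. [4] approximate conductances by walks between terminals, and use additional terminals to serve updates and queries. Our new step is to sample words instead of edges, and to cut their walks at the ports. This preserves conductances in the product of the pattern and the input graph, a graph of quadratic size that is never constructed.

## 2 Preliminaries

A *dart* is an end of an edge. An **ordered graph** is a connected graph with labelled darts and a cyclic list of the darts at each vertex. Dart labels can record the edge labels, directions and ordering-edges of [7].

An **ordered graph pattern** is an ordered graph together with *variables*. A variable has a label and a sequence of at least two distinct vertices, its *ports*. It occupies one *slot* in the list of each port. Variables with the same label have the same number $r$ of ports, called the *rank*. As in [7], the pattern must be connected without its variables. It is **restricted** if every vertex has at most one slot.

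A *binding* for a label of rank $r$ is an ordered graph with $r$ distinct distinguished vertices, whose cyclic lists are opened into linear lists. To apply it, we glue a copy to every variable with that label and insert the linear lists in the slots. A pattern $g$ *matches* $G$ if some choice of bindings turns $g$ into an ordered graph isomorphic to $G$.

From now on $g$ is restricted, has $n$ darts and has $k\ge1$ ports. The graph $G$ has $m$ darts. We may assume $k\le n\le m$, and that $m$ is large. We work on a word RAM. *With high probability* means with probability $1-m^{-\omega(1)}$.

For a dart $x$, let $\mathrm{mate}(x)$ be the other end of its edge. Let $\mathrm{next}(x)$ be the following dart at its vertex, skipping slots. The *dart graph* joins $x$ to each of these darts by a *wire*. For a port $p$, let $p^-$ and $p^+$ be the darts just before and after its slot. Let $W_g$ be the set of next-wires from $p^-$ to $p^+$, over all ports $p$. Since $g$ is restricted, its dart graph stays connected when $W_g$ is cut. In this cut graph, consider the effective resistance between a dart and the set of all $p^\pm$. We define $\rho(g)$ as one plus its maximum value.

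A *morphism* of a component of a cut dart graph is a map to darts that preserves labels and uncut wires. It is determined by one of its values. For a morphism $\varphi$ from the cut dart graph of $g$ to $G$, put

$$\mathrm{first}(p)=\mathrm{next}(\varphi(p^-)),\qquad \mathrm{last}(p)=\mathrm{next}^{-1}(\varphi(p^+)).$$

Let $W_\varphi$ consist of the next-wires of $G$ that leave some $\varphi(p^-)$ or enter some $\varphi(p^+)$. Fix a dart $x_0$ of the form $p^-$.

**Lemma 1.** *The pattern $g$ matches $G$ if and only if some morphism $\varphi$ satisfies the following conditions. Components are taken in the dart graph of $G$ with $W_\varphi$ cut.*

1. *The component of $\varphi(x_0)$ has $n$ darts and contains no dart $\mathrm{first}(p)$. The darts $\varphi(p^-)$ lie at distinct vertices.*
2. *Two darts $\mathrm{first}(p)$ and $\mathrm{first}(p')$ lie in the same component exactly when $p$ and $p'$ are ports of the same variable. We call this component the hole of that variable.*
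3. *If two variables have the same label, their holes have equal size. Moreover, some morphism of the first hole sends the first and last darts of its ports to the corresponding darts of the second hole.*

*Proof.* A match gives such a morphism, because bindings are connected and have a dart at every port.

Conversely, the image of $\varphi$ is closed under all wires outside $W_\varphi$. It therefore contains the component of $\varphi(x_0)$, and by (1), $\varphi$ is a bijection onto that component. A vertex without a slot is mapped onto a whole vertex. The darts at a port $p$ are mapped onto an interval of a list. The rest of this list is the nonempty interval from $\mathrm{first}(p)$ to $\mathrm{last}(p)$, which contains no image dart.

Since $G$ is connected, every other component contains one of these intervals. By (2), each is a binding for exactly one variable. The same closure argument shows that the morphism in (3) is a bijection between holes. It is thus an isomorphism of bindings. ∎

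We use three published results.

- **Matrix Chernoff bound [15].** Let $Y_1,\dots,Y_s$ be independent positive semidefinite $N\times N$ matrices of norm at most $R$, with $\sum\mathbb E Y_i\succeq\mu I$. For $0<\delta<1$, we have $\sum Y_i\succeq(1-\delta)\mu I$ except with probability $N\exp(-\delta^2\mu/2R)$.
- **Dynamic connectivity [9].** A spanning forest, with the names and sizes of its components, can be maintained under edge insertions and deletions in $O(\log^2m)$ amortized time per operation.
- **Resistance estimation [14].** After nearly linear preprocessing, any effective resistance can be estimated within a factor two in logarithmic time. All estimates are correct with probability at least $1-1/m$.

## 3 Sublinear Time Test for a Morphism

### 3.1 Walks cut at terminals

A *system* is a finite set $X$ of *points* with $d$ permutations, called *letters*. A *word* is a string of letters and their inverses, and words act on the right. A *wire* $(x,a)$ joins $x$ to $xa$, where $a$ is a letter.

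For a set $W$ of wires, we define a graph $X_W$. Each wire outside $W$ is an edge. Each wire $(x,a)\in W$ is replaced by two pendant edges, one at $x$ and one at $xa$. Their new ends are *terminals*. We write $x(b)$ for the point adjacent to a terminal $b$.

The walk of a word $w$ from a point breaks into *pieces* in $X_W$. When it meets a cut wire, it ends a piece at the near terminal and starts another at the far terminal. A piece with terminals at both ends is an *excursion*. For a real function $F$ on the vertices of $X_W$, put

$$Q_w(F)=\sum_{x\in X}\ \sum_{\substack{\text{pieces }\pi\text{ of the}\\ \text{walk of }w\text{ from }x}}\bigl(F(\text{start of }\pi)-F(\text{end of }\pi)\bigr)^2 .$$

Then $Q_{w^{-1}}=Q_w$. The sum of $Q_a$ over the letters is the usual energy $\mathcal E(F)$, the sum of squared differences over the edges of $X_W$.

A list of $s$ words defines a distribution $\nu$. With probability $1/2$, draw the empty word. Otherwise draw a uniform entry of the list, and invert it with probability $1/2$. Let $\nu^t$ be the distribution of a product of $t$ independent draws.

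For any distribution $\nu$ on words, let $Q_\nu=\mathbb E_{w\sim\nu}Q_w$. For a function $f$ on the terminals, let

$$\beta_\nu(f)=\min_F Q_\nu(F),\qquad \mathrm{cap}(f)=\min_F\mathcal E(F),$$

where $F$ ranges over the extensions of $f$.

**Lemma 2.** *Let $\nu$ be defined by a list of $s$ words.*

1. *We have $\beta_{\nu^t}(f)=t\beta_\nu(f)$ for every $f$.*
2. *Let $w$ be a product of $t$ draws in which no entry is drawn more than $c\ge1$ times, inverted or not. Then $Q_w\preceq 8cs\,Q_{\nu^t}$.*

*Proof.* Let $e_w(x)$ be the end of the first piece of the walk of $w$ from $x$. Put $e_w(b)=b$ for terminals. Among the walks of $w$, the one ending at $x$ has a last piece that starts at $e_{w^{-1}}(x)$. Hence, if $F_0$ vanishes on the terminals, the bilinear form of $Q_w$ satisfies

$$Q_w(F,F_0)=\sum_{x\in X}F_0(x)\bigl(2F(x)-F(e_w(x))-F(e_{w^{-1}}(x))\bigr).\tag{1}$$

Let $h$ attain $\beta_\nu(f)$. By (1) and the symmetry of $\nu$,

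$$h(x)=\mathbb E_{w\sim\nu}\,h(e_w(x))\qquad(x\in X).\tag{2}$$

Since $e_{ww'}(x)=e_{w'}(e_w(x))$, equation (2) also holds for $\nu^t$. Thus $h$ is orthogonal to every $F_0$ under both $Q_\nu$ and $Q_{\nu^t}$.

Concatenating two words merges one pair of pieces at every point. Therefore

$$Q_{ww'}(h)=Q_w(h)+Q_{w'}(h)+2\sum_x\bigl(h(x)-h(e_{w^{-1}}(x))\bigr)\bigl(h(e_{w'}(x))-h(x)\bigr).$$

By (2), the last sum has mean zero over $w'\sim\nu$. Induction gives $Q_{\nu^t}(h)=tQ_\nu(h)$.

Define $(K_wF_0)(x)=F_0(e_w(x))$. The matrix $K_w$ is a partial permutation matrix, with $K_{w^{-1}}=K_w^{\mathsf T}$ and $K_{ww'}=K_wK_{w'}$. Its mean $K$ under $\nu$ is symmetric. The spectrum of $K$ lies in $[0,1]$, because the empty word has probability at least $1/2$. By (1),

$$Q_w(F_0)=2\langle F_0,(I-K_w)F_0\rangle\le4\|F_0\|^2 .$$

It follows that

$$Q_{\nu^t}(h+F_0)=tQ_\nu(h)+2\langle F_0,(I-K^t)F_0\rangle.\tag{3}$$

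This proves the first statement.

For the second, write an arbitrary function as $F=h+F_1+F_2$. Here $h$ is a minimizer for the terminal values of $F$. The function $F_1$ lies in the eigenspaces of $I-K$ with eigenvalues at most $1/t$, and $F_2$ lies in the others. Since $1-(1-\lambda)^t\ge\frac12\min\{t\lambda,1\}$ for $\lambda\in[0,1]$, equation (3) gives

$$Q_{\nu^t}(F)\ge\tfrac t2\,Q_\nu(h+F_1)+\|F_2\|^2 .$$

Each piece of $w=w_1\cdots w_t$ consists of at most $t$ pieces of its factors. By the Cauchy–Schwarz inequality, $Q_w\preceq t\sum_jQ_{w_j}\preceq2cst\,Q_\nu$. Consequently

$$Q_w(F)\le2Q_w(h+F_1)+2Q_w(F_2)\le4cst\,Q_\nu(h+F_1)+8\|F_2\|^2\le8cs\,Q_{\nu^t}(F).\qquad∎$$

### 3.2 A short list of long random words

Assume $d=O(\log m)$, and set

$$\ell=\lceil\log_2m\rceil,\qquad t=2^{\lceil\sqrt\ell\rceil+2},\qquad J=3\lceil\sqrt\ell\rceil,\qquad T=(t/4)^J\ge m^3 .$$

We construct lists of sizes $s_i=dt\ell^{3i}$ for $0\le i\le J$, with distributions $\nu_i$. List $0$ contains each letter $t$ times. List $i+1$ consists of independent samples from $\nu_i^t$. Note that $t$, $2^J$ and $s_J$ are all $m^{o(1)}$.

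**Lemma 3.** *Fix a system $X$ with $|X|\le m^3$ and a cut set $W$.*

1. *With high probability, $\beta_{\nu_J}(f)\ge T\,\mathrm{cap}(f)/(2d)$ holds for all $f$ simultaneously.*
2. *For each fixed $f$, we have $\mathbb E\,\beta_{\nu_J}(f)\le2^JT\,\mathrm{cap}(f)/(2d)$.*

*Proof.* We have $Q_{\nu_0}=\mathcal E/(2d)$. Condition on list $i$, and write $s=s_i$ and $Q=Q_{\nu_i^t}$.

The conditional mean of $Q_{\nu_{i+1}}$ is $Q/2$. Evaluate it at a minimizer for $Q$. By Lemma 2, the conditional mean of $\beta_{\nu_{i+1}}(f)$ is at most $(t/2)\beta_{\nu_i}(f)$. This proves (2).

Call a sample $w$ *exceptional* if some entry is drawn more than $\ell$ times in it. Since $s\ge t$, this has probability at most $s2^{-\ell}\le s/m$. Lemma 2 gives $Q_w\preceq8tsQ$ for all samples, and $Q_w\preceq8\ell sQ$ for those that are not exceptional.

Replace $Q_w$ by zero when $w$ is exceptional. Its mean remains at least $(1-8ts^2/m)Q\succeq\frac34Q$. All the forms vanish on the kernel of $Q$, so we can normalize them by $Q$ on its range. Apply the matrix Chernoff bound to the $\ell^3s$ samples, with $\delta=1/3$. Their average is at least $Q/2$, except with probability $m^{O(1)}e^{-\ell^2/192}$.

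In that case $Q_{\nu_{i+1}}\succeq Q/4$. Hence $\beta_{\nu_{i+1}}(f)\ge(t/4)\beta_{\nu_i}(f)$ for all $f$. Iterating over the $J$ levels proves (1). ∎

### 3.3 The test

Let $U$ be a system with $d=O(\log m)$ letters and $2\le|U|\le4m$, and let $W$ be a cut set. A *morphism* of a component $C$ of $U_W$ is a map $\varphi$ from its points to $U$ such that $\varphi(xa)=\varphi(x)a$ for every uncut wire of $C$. A *query* $(b,y)$ consists of a terminal $b$ of $C$ and a point $y\in U$. It asks for a morphism with $\varphi(x(b))=y$.

Let $A$ be the set of points in a union of components, each of which has a terminal. Let $\rho\ge1$ bound the effective resistance from any point of $A$ to the terminals. We allow $\rho=\infty$.

**Lemma 4.** *In expected time $m^{1+o(1)}$, one can build a data structure for queries on the components of $A$ with the following properties.*

1. *If the morphism exists, the query always accepts and returns $\varphi(x(b'))$ for every terminal $b'$ of the component.*
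2. *With high probability, all other queries are rejected.*
3. *A query on $C$ takes time at most $\tau_C$, where*
$$\mathbb E\sum_C\tau_C\le m^{o(1)}\Bigl(|W|+\min\bigl\{\sqrt{|W||A|},\ \rho|W|\bigr\}\Bigr).$$

*Proof.* The procedures are shown in Fig. 1. The *depth* of a point of $A$ is its distance to the nearest terminal. The depth of a walk is the largest depth of its points.

**Listing the excursions.** Represent the lists of Section 3.2 and their inverses by a straight-line program. Each symbol is a letter, an inverse letter, the empty word, or a product of two earlier symbols. Using balanced products, we obtain $m^{o(1)}$ symbols and height $O(J\log t)=O(\log m)$.

For every symbol $Y$ and point $x\in U$, store $xY$ and whether the walk meets a cut wire. For $x\in A$, also store the depths of its first and last pieces and their terminal ends, if any. A walk may leave $A$ and return, so in fact we store these data for all $x\in U$, giving depth zero to points outside $A$. The data for a product follow in constant time from those for its factors.

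Consider an excursion in a word drawn from $\nu_J$. The two cut steps that delimit it have a lowest common ancestor $Y=Y'Y''$ in the parse tree. The excursion consists of the last piece of $Y'$ from some point $x$, followed by the first piece of $Y''$ from $xY'$.

List all pairs $e=(Y,x)$ that give an excursion in a component of $A$. Give $e$ the weight

$$\mu(e)=\frac1T\,\mathbb E_{w\sim\nu_J}[\text{number of nodes labelled }Y\text{ in the parse tree of }w].$$

These weights are computed from the top of the program downwards. Every prefix of a word acts as a permutation, so the walks from all points enter each parse-tree node once from each $x$. Thus $T\mu(e)$ is exactly the mean number of occurrences of $e$.

The list has size $m^{1+o(1)}$. The word $w_e$ between the two cut steps is a suffix of $Y'$ followed by a prefix of $Y''$. Descending the parse tree expresses it as a product of $O(\log m)$ symbols. We can therefore compute $yw_e$ for any $y\in U$ in $O(\log m)$ time.

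**Connecting the terminals.** Apply Lemma 3(1) to $U$ with cut set $W$. Apply it also to $U\times U$, with letters acting on both coordinates, where a wire is cut when its first coordinate is cut. Both conclusions hold with high probability, and we assume them in the proof of correctness.

Let $f$ be the indicator of a nonempty proper subset of the terminals of $C$. A path in $C$ shows that $\mathrm{cap}(f)\ge1/(4m+1)$. Hence $\beta_{\nu_J}(f)>2|U|$.

Extend $f$ by zero on points. At most $2|U|$ pieces of a word have a point as an end. Some excursion must therefore join the subset to its complement. It follows that the listed excursions connect the terminals of $C$. Choose a spanning tree of them for each $C$. If this is impossible, restart the construction.

**Answering a query.** Put each listed excursion into a sample independently, with probability

$$p(e)=\min\bigl\{1,\ d\ell^2\mu(e)\min\{\mathrm{depth}(e),\rho\}\bigr\}.$$

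Given a query $(b,y)$, set $y(b)=y$. Follow the spanning tree to assign a value $y(b')\in U$ to each terminal $b'$ of $C$.

A walk in $C$ from a terminal $b'$ to a terminal $b''$ is *bad* if its word does not take $y(b')$ to $y(b'')$. Here the word of a walk omits the pendant edges. The query accepts if no sampled excursion in $C$ is bad.

If the morphism exists, then $y(b')=\varphi(x(b'))$ for all $b'$, and no walk is bad. This proves (1). Conversely, if no walk is bad, transporting values from the terminals along walks defines a morphism.

**Detecting an error.** Suppose that the morphism does not exist. Let $r$ be the least depth of a bad walk. Terminals of the product system are pairs $(b',z)$, attached to the points $(x(b'),z)$. Let $f$ be the indicator of the pairs $(b',y(b'))$ with $b'$ in $C$. We claim that

$$\mathrm{cap}(f)\ge\frac1{16\min\{r,\rho\}}.\tag{4}$$

First give every point of $C$ a value, transported along a fixed shortest path from a terminal. A bad walk of depth $r$ contains an edge on which these values disagree. This edge and the shortest paths at its ends form a bad walk with at most $2r+1$ edges. Its lift to the product joins a terminal with $f=1$ to one with $f=0$. Hence $\mathrm{cap}(f)\ge1/(2r+1)$.

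Next suppose that an extension $F$ of $f$ has energy less than $1/(16\rho)$. For a vertex $v$ of $C$, let $M_1(v)\ge M_2(v)$ be the two largest entries of $(F(v,z))_{z\in U}$. Across an edge, each $M_i$ changes by at most the largest change of $F$ across a lift of that edge. Each $M_i$ thus has energy less than $1/(16\rho)$.

On the terminals, $M_1=1$ and $M_2=0$. The resistance bound gives $M_1>3/4$ and $M_2<1/4$ throughout $C$. Also, $F$ changes by less than $1/4$ across every edge. The position of the largest entry is therefore carried correctly across every edge of $C$. It defines the required morphism, a contradiction. This proves (4).

Now extend $f$ by zero on the points of the product. An excursion that is not bad contributes nothing to $Q_{\nu_J}$. A bad excursion has exactly two lifts that contribute, each contributing one. The remaining pieces contribute at most $2|U|$ in total. By Lemma 3,

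$$2T\mu(\text{bad})+2|U|\ \ge\ \beta_{\nu_J}(f)\ \ge\ \frac{T\,\mathrm{cap}(f)}{2d}.$$

Since $T\ge m^3$ and $r\le4m$, we obtain $\mu(\text{bad})\ge\mathrm{cap}(f)/(8d)$. Every bad excursion has depth at least $r$. By (4), either one of them has $p(e)=1$, or their probabilities sum to at least $\ell^2/128$. The sample therefore misses all of them with probability at most $e^{-\ell^2/128}$. A union bound over the polynomially many queries proves (2).

**Size of the sample.** Averaged also over the choice of the lists, a word from $\nu_J$ has length at most $2^JT$. At each of its positions, at most $|W|$ of its walks cross a cut wire. Hence

$$\mathbb E\,\mu(\text{all excursions})\le2^J|W|.\tag{5}$$

For an integer $r\ge2$, additionally cut every uncut wire in $A$ that has an end of depth at least $r$. Let $f_r$ be zero on the old terminals and one on the new terminals. Extend it by $\min\{1,\mathrm{depth}/r\}$ on $A$ and by zero elsewhere. This extension changes by at most $1/r$ across each of at most $2d|A|$ edges, and is constant across all others. So $\mathrm{cap}(f_r)\le2d|A|/r^2$.

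Every old excursion of depth at least $r$ begins with a piece from an old terminal to a new one. That piece contributes one to the quadratic form of every extension of $f_r$. Lemma 3(2), applied to the enlarged cut set, gives

$$\mathbb E\,\mu(\mathrm{depth}\ge r)\le2^J|A|/r^2.\tag{6}$$

Group the excursions by depth, in ranges $[2^i,2^{i+1})$. Equations (5) and (6) give

$$\mathbb E\sum_e\mu(e)\,\mathrm{depth}(e)\le2^J\Bigl(2|W|+\sum_{i\ge1}2^{i+1}\min\{|W|,4^{-i}|A|\}\Bigr)=2^J\,O\bigl(|W|+\sqrt{|W||A|}\bigr).$$

Equation (5) also gives $\mathbb E\sum_e\mu(e)\rho\le2^J\rho|W|$. A query spends $O(\log m)$ time for each terminal and each sampled excursion of its component. Restarts change these expectations by at most a constant factor. This proves (3). ∎

```
Procedure BUILDTESTS(U, W, A, ρ);
begin
  Generate the lists 0, ..., J as a straight-line program;
  Tabulate every symbol at every point of U;
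  List the excursions in A with their weights and depths;
  Choose a spanning tree of excursions in each component (else restart);
  Sample each excursion e with probability p(e)
end;

Procedure QUERY(b: terminal, y: point);
begin
  y(b) := y; extend y(.) along the spanning tree of b's component;
  foreach sampled excursion e of this component, from b' to b'', do
    if y(b') w_e ≠ y(b'') then return reject;
  return the values y(.)
end;
```

**Fig. 1.** Procedures BuildTests and Query.

## 4 Subquadratic Time Pattern Matching Algorithm for an Ordered Graph Pattern

We first express labels by permutations. Rename the dart labels as strings of $O(\log m)$ bits. Let $U$ consist of the pairs $(x,i)$, where $x$ is a dart of $g$ or $G$ and $i\in\{0,1\}$. The letters are as follows.

- The letters next and mate act on $x$.
- The letter flip changes $i$.
- For each bit position $j$, a letter $\mathrm{bit}_j$ changes $i$ exactly when bit $j$ of the label of $x$ is one.

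To cut a next-wire of a dart graph, we cut both of its copies in $U$. Consider a morphism of a resulting component that sends one point of layer $0$ to layer $0$. The letters next, mate and flip force it to have the form $(x,i)\mapsto(\varphi(x),i)$. The letters $\mathrm{bit}_j$ then say precisely that $\varphi$ preserves labels. Thus Lemma 4 tests the morphisms of Section 2.

The matching algorithm is shown in Fig. 2.

```
Algorithm FASTMATCHING(g: restricted pattern, G: ordered graph);
begin
  repeat
    Call BUILDTESTS for the darts of g with cut set W_g;  S := ∅;
    foreach dart y of G do
      if QUERY accepts x_0 ↦ y and the returned values satisfy
         conditions 1 and 2 of Lemma 1 then add y to S;
    if g has a repeated variable label then
      foreach batch of q = ⌈(m/k)^(1/3)⌉ candidates in S do begin
        Call BUILDTESTS for the darts of G, cutting all W_φ of the batch;
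        Remove from S the candidates of the batch that fail condition 3
      end;
    if S = ∅ then return false;
    Check one candidate of S directly
  until this candidate is a match;
  return true
end.
```

**Fig. 2.** Algorithm FastMatching.

**Theorem 1.** *Let $g$ be a restricted ordered graph pattern with $n$ darts and $k\ge1$ ports, and let $G$ be an ordered graph with $m\ge n$ darts. A randomized algorithm that never errs decides whether $g$ matches $G$ in expected time*

$$k^{1/3}m^{5/3+o(1)}.$$

*If the variable labels of $g$ are distinct, the expected time is*

$$m^{1+o(1)}\min\bigl\{\sqrt{kn},\ k\rho(g)\bigr\}.$$

*Proof.* **Finding the morphisms.** Apply Lemma 4 with cut set $W_g$, where $A$ consists of both copies of the darts of $g$. We have $|W|=2k$ and $|A|=2n$. Each layer contains the cut dart graph of $g$, so the resistance from any point to the terminals is at most $\rho(g)$. Resistance estimation supplies an upper bound within a constant factor of $\rho(g)$.

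Query all $m$ images of $x_0$. Since $k\le n$, this takes expected time $m^{1+o(1)}\min\{\sqrt{kn},k\rho(g)\}$. An accepted query returns the values $\varphi(p^\pm)$, and hence the set $W_\varphi$.

**Finding the holes.** Maintain the dart graph of $G$ by dynamic connectivity. For each accepted candidate, delete $W_\varphi$ and check conditions 1 and 2 of Lemma 1. Record the sizes of the holes, and reinsert the wires. The total time is $O(km\log^2m)$. If the variable labels are distinct, condition 3 is vacuous.

**Comparing the holes.** Otherwise, divide the remaining candidates into batches of at most $q=\lceil(m/k)^{1/3}\rceil$. For each batch, let $W$ be the union of its sets $W_\varphi$. Apply Lemma 4 to the darts of $G$ with this cut set, with $\rho=\infty$ and fresh randomness. Here $|W|=O(qk)$ and $|W|=O(m)$.

Fix a candidate $\varphi$ of the batch. For every variable label choose one representative hole. We compare each other hole $H$ with the representative of its label, after checking that their sizes agree.

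The hole $H$ is a union of components for the cut set $W$, connected by wires of $W\setminus W_\varphi$. The required image of the first dart of its first port is known. Query the component of this dart. The returned values determine values across the wires of $W\setminus W_\varphi$, so we can go on to the adjacent components, querying each once. Finally, check all wires of $W\setminus W_\varphi$ in $H$ and the required images at the ports. This tests condition 3.

Distinct holes are disjoint. Each component is therefore queried at most once for $\varphi$, and the expected time per candidate is $m^{o(1)}\sqrt{qkm}$. Including preprocessing, all batches together take expected time

$$m^{o(1)}\Bigl(\frac{m^2}{q}+m\sqrt{qkm}\Bigr)=k^{1/3}m^{5/3+o(1)}.$$

This dominates the earlier steps, because $k\le n\le m$.

**Correctness.** By Lemma 4(1), a true match is never discarded. The answer *false* is therefore always correct. Before answering *true*, the algorithm checks one candidate by traversing $g$ and the holes, in $O(m)$ time.

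A round accepts a false candidate with probability $O(1/m)$, including the possible failure of the resistance estimate. That failure adds at most $m^{1/2+o(1)}\sqrt k$ to the expected time of a round. Rounds are independent, so the stated bounds follow. ∎

A pattern without variables can be treated in the same way. Cut one next-wire, check that wire directly after each query, and require $n=m$. This tests isomorphism of ordered graphs in expected time $m^{3/2+o(1)}$. In particular, the barrier conjectured in [11] does not hold for randomized algorithms on oriented maps.

## 5 A Conditional Lower Bound

The *orthogonal vectors problem* asks whether two sets of binary vectors contain a pair, one from each set, with inner product zero. Fix $\alpha\in(0,1]$ and $\varepsilon>0$. Let the sets have sizes $N=\lceil M^\alpha\rceil$ and $M$, and let the dimension be $D=\lceil\log^2M\rceil$. Under randomized SETH, no bounded-error algorithm solves this problem in time $O((NM)^{1-\varepsilon})$. This follows from Williams [16], by splitting one set of a balanced instance into groups.

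Equi et al. [5] used this problem to prove a lower bound for finding strings in labelled graphs. Our reduction must also respect cyclic orders and produce an injective match. We achieve this by making every step reversible, in the spirit of permutation branching programs [6].

**Theorem 2.** *Assume randomized SETH, and fix $\alpha\in(0,1]$ and $\varepsilon>0$. No bounded-error algorithm solves the membership problem in time $O((km)^{1-\varepsilon})$ for restricted patterns with $k=m^{\alpha-o(1)}$ ports. This holds even for a fixed label alphabet and patterns with one variable and $\rho(g)=O(1)$.*

*Proof.* Let the vectors be $u_1,\dots,u_N$ and $v_0,\dots,v_{M-1}$. A *state* is a pair in $\mathbb Z_{D+1}\times\mathbb Z_2$, consisting of a counter and a parity.

The *block* of a vector $v$ has $2D+1$ steps. Each step reads a bit $b$ and permutes the states.

- For $1\le i\le D$, step $i$ adds $b\,v[i]$ to the counter.
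- Step $D+1$ adds $b$ to the parity if the counter is zero.
- For $1\le i\le D$, step $D+1+i$ subtracts $b\,v[i]$ from the counter.

Suppose the block starts with counter zero and reads the string $u\xi u$, where $\xi$ is a bit. It ends with counter zero. It changes the parity exactly when $\xi=1$ and $u$ is orthogonal to $v$. Arrange $2M$ blocks in a cycle, using $v_0,\dots,v_{M-1}$ twice.

**The graph.** There is a *main vertex* for each state at each position between steps. Represent each transition on a bit $b$ by a path of three edges, labelled $(b,1)$, $(b,2)$ and $(b,3)$. Every main vertex has four edges. Order them as incoming 0, incoming 1, outgoing 0, outgoing 1.

Join every inner vertex $w$ of these paths to one common vertex $z$ by a new path $w,w',z$. Order the edges at $w$ as backward, forward, $ww'$. The order at $z$ is arbitrary. Label $ww'$ by S if the main neighbour of $w$ is the state $(0,0)$ at a block boundary. Label it by E if that neighbour is the state $(0,1)$ at a block boundary. All remaining edges get one further label.

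**The pattern.** Choose independent uniform bits $\xi_1,\dots,\xi_N$, and let

$$\omega=u_1\xi_1u_1\ \cdots\ u_N\xi_Nu_N .$$

The pattern is a chain of main vertices, joined by the three-edge paths that spell $\omega$. Each main vertex has all four of its edges, in the order above. The edges not on the chain end in new inner vertices.

Attach an edge labelled S to the inner vertex on the incoming 0 edge of the first main vertex. Attach an edge labelled E to the inner vertex on the outgoing 0 edge of the last. Every vertex other than a main vertex is a port of the single variable. Its slot takes the place of the edges that are missing in comparison with $G$. These edges are consecutive, since the corresponding vertex of $G$ has degree at most three. Thus $g$ is restricted, and $\rho(g)=O(1)$.

**The matches.** A match must start in state $(0,0)$ at a block boundary, read $\omega$, and end in state $(0,1)$.

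Conversely, any such run embeds the pattern injectively. Indeed, it covers at most half of the cycle, and each inner vertex has only one main neighbour. The unused edges meet every port. They form a connected graph, because every inner vertex reaches $z$ through unused edges. For the two inner vertices whose S or E edge is used, this connection passes through the adjacent inner vertex. So the unused edges form a binding.

It follows that $g$ matches $G$ exactly when, for some shift $s$, the number

$$\sum_{j=1}^N\xi_j\,[\,u_j\text{ is orthogonal to }v_{(s+j)\bmod M}\,]$$

is odd. Without an orthogonal pair this never happens. With one, it happens with probability at least $1/2$.

Finally, $k=\Theta(ND)$ and $m=\Theta(MD^2)$. A constant number of calls to the supposed algorithm would solve orthogonal vectors in time $(NM)^{1-\varepsilon+o(1)}$, a contradiction. ∎

## 6 Conclusion and Future Work

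We have given a Las Vegas algorithm for the membership problem of restricted ordered graph patterns. It allows arbitrary genus and repeated variables, and it is truly subquadratic whenever the pattern has at most $m^{1-\varepsilon}$ ports. Under randomized SETH, quadratic time is essentially necessary for $m^{1-o(1)}$ ports. For distinct variable labels and $\rho(g)=m^{o(1)}$, the upper bound $km^{1+o(1)}$ matches the conditional lower bound in the exponent.

We have not obtained this optimal bound for all patterns. With distinct labels, our sample is largest when many long, thin parts of the pattern meet near a port. It remains open whether time $km^{1+o(1)}$ is possible in that case, and whether repeated variables are harder. A deterministic version of Lemma 4 would also be of interest.

## References

1. L. Babai, G. Cooperman, L. Finkelstein, and Á. Seress. Nearly linear time algorithms for permutation groups with a small base. In *ISSAC 1991*, pages 200–209, 1991.
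2. A. Brodnik, A. Malnič, and R. Požar. The simultaneous conjugacy problem in the symmetric group. *Math. Comp.*, 90:2977–2995, 2021.
3. G. Damiand, C. Solnon, C. de la Higuera, J.-C. Janodet, and É. Samuel. Polynomial algorithms for subisomorphism of nD open combinatorial maps. *Comput. Vis. Image Underst.*, 115(7):996–1010, 2011.
4. D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In *STOC 2019*, pages 914–925, 2019.
5. M. Equi, R. Grossi, and V. Mäkinen. On the complexity of exact pattern matching in graphs: binary strings and bounded degree. arXiv:1901.05264, 2019.
6. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 38(1):150–164, 1989.
7. T. Hino, Y. Suzuki, T. Uchida, and Y. Itokawa. Polynomial time pattern matching algorithm for ordered graph patterns. In *ILP 2012*.
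8. T. Hino, Y. Suzuki, T. Uchida, and T. Miyahara. Ordered graph patterns which are polynomial time inductively inferable from positive data. In *28th Annual Conference of the Japanese Society for Artificial Intelligence*, 3F3-5, 2014.
9. J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 48(4):723–760, 2001.
10. X. Jiang and H. Bunke. On the coding of ordered graphs. *Computing*, 61(1):23–38, 1998.
11. K. Kawarabayashi, B. Mohar, R. Nedela, and P. Zeman. Automorphism groups of maps in linear time. arXiv:2008.01616, 2020.
12. R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *STOC 2014*, pages 333–342, 2014.
13. E. Rozenman and S. Vadhan. Derandomized squaring of graphs. In *RANDOM 2005*, pages 436–447, 2005.
14. D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40(6):1913–1926, 2011.
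15. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.
16. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348(2–3):357–365, 2005.
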